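# A Maximum Principle for Minimum Bayes Risk Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based Minimum Bayes Risk (MBR) decoding uses the same $n$ independent samples as references and as candidates, so it can only return an output that it has drawn. We ask which utility functions give this decoder vanishing regret, uniformly over the sampling distribution. For $[0,1]$-valued utilities on a countable output space, they are exactly those that satisfy the *maximum principle*: every finitely supported distribution has an optimal output in its support. If $\gamma$ is the largest violation of this principle, the worst-case expected regret lies between $\gamma$ and $\gamma+O\big(\sqrt{(1+\gamma\log n)/n}\big)$, with an absolute constant. For each $\gamma\le 1/2$ and all large $n$, some utility attains the upper bound up to that constant. The worst-case regret is therefore either bounded away from zero or $O(n^{-1/2})$, with no symmetry, kernel or dimension assumption. We also prove that an inner-product utility in $\mathbb R^d$ satisfies the principle only if it has at most $2d+1$ distinct embeddings.

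## 1 Introduction

MBR decoding selects the output with the highest expected utility against a distribution of references (Kumar and Byrne, 2004). In its common sampling-based form, it draws $n$ outputs from a model and returns the one that scores best against the sample (Eikema and Aziz, 2020). Quality tends to improve with $n$ (Eikema and Aziz, 2022; Freitag et al., 2022).

To explain this, Ichihara et al. (2025) state an $O(n^{-1/2})$ regret bound for inner-product and kernel utilities, even when the output space is much larger than $n$. Their proof uses the fact that the decoder's output has at least the empirical utility of the optimal output. This is valid when the search covers the whole output space. It can fail for the decoder in their Eq. (6), which searches only the sample, and Section 4 gives an example with regret $1/4$ for every $n$.

In a large space, the optimal output will often not be sampled. Some utilities are unaffected by this, exact match among them. We determine which ones.

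> **Theorem (Informal).** For a bounded utility, MBR decoding over its own samples has vanishing worst-case regret if and only if the utility satisfies the maximum principle. The regret is then $O(n^{-1/2})$, whatever the size of the output space.

Our contributions are as follows.

- We bound the regret of every $[0,1]$-valued utility in terms of one number, its defect (Theorem 1). The bound is sharp for defects up to $1/2$ and large $n$ (Theorem 2).
- We extend the bound to an imperfect model and to a finite training set (Corollary 2).
- We find the exact largest number of embeddings, in each affine dimension, for which an inner-product utility can satisfy the principle (Theorem 3).

The main difficulty in Theorem 1 is to avoid a factor $\sqrt{\log n}$. This factor is necessary for general rules that are determined by one sample point (Hanneke and Kontorovich, 2019). The maximum principle removes it, although the principle does not imply uniform convergence.

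## 2 Background and Notations

The output space $\mathcal Y$ is countable, and the utility is any function $u:\mathcal Y\times\mathcal Y\to[0,1]$. Write $f_y=u(y,\cdot)$ and $Pf=\sum_{y'}P(y')f(y')$. For a distribution $\lambda$ on outputs, write $f_\lambda=\sum_y\lambda(y)f_y$. The regret of $y$ under $P$ is
$$\mathrm{gap}_P(y)=\sup_{x\in\mathcal Y}Pf_x-Pf_y .$$
Logarithms are natural. The letters $c,C,C_1$ denote positive absolute constants, and $C$ may be enlarged between statements.

### 2.1 MBR Decoding

Let $S=(Y_1,\dots,Y_n)$ be drawn i.i.d. from $P$, with empirical distribution $P_S$. The decoder returns
$$\hat y\in\arg\max_{y\in S}P_Sf_y .$$
All results hold for any tie-breaking rule.

### 2.2 MAP Decoding

Sampling-based maximum-a-posteriori (MAP) decoding is the case $u(y,y')=\mathbb I(y=y')$. It returns a most frequent sample.

## 3 Analysis of MBR Decoding

### 3.1 Problem Setting

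We study the worst-case expected regret
$$R_n(u)=\sup_P\ \mathbb E\,\mathrm{gap}_P(\hat y).$$
Until Section 3.3, the same distribution generates the samples and evaluates the output.

**Definition 1 (Defect).** The *defect* of $u$ is
$$\gamma=\gamma(u)=\sup_{P\text{ finitely supported}}\ \min_{y\in\operatorname{supp}P}\mathrm{gap}_P(y).$$
The utility satisfies the *maximum principle* if $\gamma=0$.

The name comes from potential theory, where $y\mapsto Pf_y$ is the potential of $P$. The following utilities satisfy the principle.

1. Exact match.
2. $u(y,y')=1-|\phi(y)-\phi(y')|$ for a score $\phi:\mathcal Y\to[0,1]$. A weighted median lies in the support.
3. The length of the longest common prefix divided by $L$, on strings of length at most $L$. Any string is dominated on the support by a support string that shares its longest prefix.
4. The probability that a fixed Markov chain started at $y$ visits $y'$ at some time $t\ge0$. Apply the strong Markov property at the first entrance into the support.
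5. Any $u$ on $\mathbb N$ with $u(y,y')=1$ whenever $y'\le y$. The largest support point has expected utility $1$.

Examples 4 and 5 need not be symmetric. In Example 5 the remaining entries are arbitrary, so $\{f_y\}$ can shatter arbitrarily large sets.

### 3.2 The Analysis of $R_n(u)$

Put
$$\varepsilon(n,\delta)=\sqrt{\frac{1+\gamma\log n+\log(1/\delta)}{n}},\qquad \varepsilon(n)=\varepsilon(n,1).$$

**Approximation by few outputs.** A small defect lets mixtures of a few outputs nearly dominate a much larger family.

> **Lemma 1 (Sweeping).** Let $Q$ be finitely supported, let $m\ge1$ be an integer, and let $F\subseteq\mathcal Y$ be nonempty with $|F|\le K$, where $K\ge2m$. There are a set $T\subseteq\operatorname{supp}Q$ with $|T|\le m$ and distributions $\lambda_y$ on $T$ such that, for all $y\in F$,
> $$Q(f_y-f_{\lambda_y})_+\le\gamma+4\sqrt{(\log K)/m}.$$

The proof is in Appendix C. The approximation is one-sided. It becomes two-sided when $y$ is nearly optimal, because no mixture can then be much better than $y$ on average.

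**Fluctuations of nearly optimal outputs.** Fix points $a_1,b_1,\dots,a_n,b_n\in\mathcal Y$. Let $Q$ be their empirical distribution and $A=\operatorname{supp}Q$. With independent uniform signs $\sigma_i$, define
$$\xi(f)=\frac1{2\sqrt n}\sum_{i=1}^n\sigma_i\big(f(a_i)-f(b_i)\big),\qquad g(y)=\max_{x\in A}Qf_x-Qf_y .$$

> **Lemma 2 (Offset Bound).** For $n\ge2$ there is $s>0$, depending only on $n$ and $\gamma$, with $s\le(12\log n)^{3/2}$ and $s\gamma\le\sqrt{12\gamma\log n}$, such that for every choice of the points
> $$\mathbb E\max_{y\in A}\big[\xi(f_y)-s\,g(y)\big]\le C_1\big(1+\sqrt{\gamma\log n}\big).$$

The proof, in Appendix D, repeatedly applies Lemma 1 to replace $K$ outputs by $K^{1/4}$ outputs. Symmetrization then gives the next lemma (Appendix E).

> **Lemma 3 (From Empirical to True Regret).** For every $P$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $y\in S$ satisfy
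> $$\mathrm{gap}_P(y)\le\gamma+2\big(\mathrm{gap}_{P_S}(y)-\gamma\big)_++C\varepsilon(n,\delta).$$

**Bounds on $R_n(u)$.**

> **Theorem 1 (Regret Bound).** Let $u$ take values in $[0,1]$ and have defect $\gamma$. For every $P$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
> $$\mathrm{gap}_P(\hat y)\le\gamma+C\varepsilon(n,\delta).$$
> Moreover,
> $$\gamma\le R_n(u)\le\gamma+C\sqrt{\frac{1+\gamma\log n}{n}} .$$

*Proof.* Definition 1, applied to $P_S$, gives $\mathrm{gap}_{P_S}(\hat y)\le\gamma$. Lemma 3 gives the first claim, and integrating its tail gives the upper bound on $R_n(u)$. The lower bound holds because $\hat y\in\operatorname{supp}P$. ∎

The lower bound applies to every rule that returns a sample. It also holds if we allow only distributions of full support. Mixing weight $\tau$ of such a distribution into $P$ changes the law of $S$ by at most $n\tau$ in total variation and each regret by at most $2\tau$, and we can let $\tau\to0$.

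> **Corollary 1 (Dichotomy).** Either $\gamma>0$ and $R_n(u)\ge\gamma$ for all $n$, or $\gamma=0$ and $R_n(u)\le C/\sqrt n$ for all $n$. In the second case, $R_n(u)=\Theta(n^{-1/2})$ if some outputs $a,b$ have $u(a,a)>u(b,a)$ and $u(b,b)>u(a,b)$.

The last statement is proved in Appendix F, together with the next theorem.

> **Theorem 2 (Sharpness).** There is an absolute $n_1$ such that, for all $n\ge n_1$ and $\gamma\in[0,1/2]$, some utility on a finite space has defect $\gamma$ and
> $$R_n(u)\ge\gamma+c\sqrt{\frac{1+\gamma\log n}{n}} .$$

Thus, for this decoder, the defect determines both the limiting regret and the worst possible speed of approach to it.

### 3.3 On the Effect of the Model and the Training Dataset

Now let $S$ be drawn from $P_{\rm model}$ and let $\hat y$ be evaluated under $P_{\rm human}$. We consider the two settings of Ichihara et al. (2025).

> **Corollary 2 (Regret under the Human Distribution).** Let $\delta\in(0,1)$. Each bound below holds with probability at least $1-\delta$.
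>
> (a) Suppose $|u(y,y')-u(y,y'')|\le\kappa(y',y'')$ for all $y,y',y''$, and let $\mathrm{WD}$ be the optimal transport cost for $\kappa$. Then
> $$\mathrm{gap}_{P_{\rm human}}(\hat y)\le\gamma+C\varepsilon(n,\delta)+2\,\mathrm{WD}(P_{\rm human},P_{\rm model}).$$
> (b) Suppose $P_{\rm model}$ is the empirical distribution of an i.i.d. training set $D$ drawn from $P_{\rm human}$. Then
> $$\mathrm{gap}_{P_{\rm human}}(\hat y)\le\gamma+C\varepsilon(n,\delta)+C\varepsilon(|D|,\delta).$$

*Proof.* For (a), integrating over a coupling gives $|P_{\rm human}f_y-P_{\rm model}f_y|\le\mathrm{WD}$ for every $y$. Combine this with Theorem 1. For (b), apply Theorem 1 conditionally on $D$, and apply Lemma 3 to the sample $D$, each with confidence parameter $\delta/2$. Lemma 3 covers $\hat y$ because $\hat y\in D$. ∎

When $\gamma=0$, part (b) gives the rate $n^{-1/2}+|D|^{-1/2}$ with no dependence on a dimension.

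## 4 Analysis of Inner-Product Utilities

Let $u(y,y')=\langle\alpha(y),\alpha(y')\rangle\in[0,1]$, and let $\mu$ be the mean embedding under a finitely supported $P$. Every output has expected utility at most $\|\mu\|$, and some support point has at least the average $\|\mu\|^2$. Hence $\gamma\le\max_{0\le t\le1}(t-t^2)=1/4$.

This value is attained by five unit vectors in $\mathbb R^4$, namely $e_1,\dots,e_4$ and $(1,1,1,1)/2$. Let $P$ be uniform on the first four. Every sample has expected utility $1/4$, while the fifth output has $1/2$. The regret is exactly $1/4$ for every $n$, even with $P_{\rm model}=P_{\rm human}$. The inner-product assumption alone therefore does not give vanishing regret over sampled candidates.

In fact, the dimension forces a positive defect as soon as the space is large.

> **Theorem 3 (Size Bound).** Let $u(y,y')=\langle\alpha(y),\alpha(y')\rangle\in[0,1]$, where the embeddings in $\mathbb R^d$ have an affine hull of dimension $k\le d$. If $\gamma(u)=0$, there are at most $2k+1$ distinct embeddings. For every $k$, this number is attained by embeddings in $\mathbb R^{k+1}$.

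The proof is in Appendix G.

## 5 Performance Comparison

> **Observation 1 (MAP and Embedding-Based MBR).** On any space with at least two outputs, MAP decoding has worst-case regret $\Theta(n^{-1/2})$. MBR decoding with an inner-product utility that has more than $2d+1$ distinct embeddings in $\mathbb R^d$ has worst-case regret bounded away from zero.

This follows from Corollary 1 and Theorem 3. Ichihara et al. (2025) compare upper bounds and find regimes in which MBR decoding converges faster than MAP decoding. With sampled candidates and a large space of embeddings, the worst-case order is the opposite. Each decoder is measured by its own utility, so this comparison does not rank the quality of their texts.

## 6 Conclusions

For bounded utilities, the maximum principle decides whether a sample can serve as its own candidate set, uniformly over distributions. When the principle holds, the regret is $O(n^{-1/2})$ with no further structure. When it fails, no sample size removes the worst-case regret. Inner-product utilities with more than $2d+1$ distinct embeddings always fall in the second case.

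## 7 Limitations

**Worst-case analysis.** A particular language model may have much smaller regret. For a fixed $P$ that gives positive probability to an optimal output, that output is eventually sampled.

**Constants.** Our absolute constants are large. At practical sample sizes, a direct union bound with an extra $\sqrt{\log n}$ can be numerically better.

**Aspects not considered.** Theorem 3 shows that the defect is positive but does not estimate it. We have not measured defects of metrics used in practice. We do not analyze candidates obtained by editing or combining samples.

## A Related Works

**Analysis of MBR decoding.** The closest work is Ichihara et al. (2025), from which we take the regret criterion and the two models in Section 3.3. Kamigaito et al. (2024) decompose the error of the utility estimate into bias and diversity.

**Maximum principles.** The principle goes back to Frostman (1935). A stricter version, requiring all best responses to lie in the support, is the total bandwagon property of Kandori and Rob (1998). The minimax step in Lemma 1 is a finite form of the classical duality between maximum principles and balayage; see Choquet and Deny (1956).

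Symmetric nonnegative kernels that satisfy the principle are positive semidefinite (Ninomiya, 1957). The symmetric case of Theorem 1 with $\gamma=0$ can therefore also be deduced from standard kernel bounds. That route does not cover asymmetric utilities or positive defect.

**Learning theory and geometry.** A decoder that returns one sample is a compression scheme of size one. Such schemes have estimation error $O(\sqrt{(\log n)/n})$ (Graepel et al., 2005), which is optimal in general (Hanneke and Kontorovich, 2019). Lemma 2 bounds an offset Rademacher average in the spirit of Liang et al. (2015). The splitting argument for Theorem 3 was suggested by Duffin's (1965) characterization of series-parallel networks through the directions of currents.

## B Useful Lemmas

We use the following standard facts.

**(F1) Finite maxima.** If $\theta>0$ and $\mathbb Ee^{\theta Z_i}\le e^b$ for $i\le K$, then $\mathbb E\max_iZ_i\le(\log K+b)/\theta$. In particular, over $K$ vectors $v\in[-1,1]^m$, we have $\mathbb E\max_v\frac1m\sum_i\sigma_iv_i\le\sqrt{2(\log K)/m}$.

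**(F2) Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $V\subset\mathbb R^m$ is bounded and $\phi$ is 1-Lipschitz, then $\mathbb E\sup_{v\in V}\sum_i\sigma_i\phi(v_i)\le\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i$.

**(F3) Bounded differences** (McDiarmid, 1989). If changing one of $n$ independent arguments changes $H$ by at most $b$, then $\mathbb Ee^{\theta(H-\mathbb EH)}\le e^{\theta^2nb^2/8}$.

**(F4) Binomial probabilities** (from MacWilliams and Sloane, 1977, Ch. 10, Lemma 7). For $1\le l\le m-1$,
$$\Pr(\mathrm{Bin}(m,q)=l)\ge(2m)^{-1/2}e^{-m\,\mathrm{kl}(l/m,q)}.$$
The binary relative entropy satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**(F5) Steinitz's theorem** (1916). A point interior to the convex hull of $X\subset\mathbb R^k$ is interior to the convex hull of at most $2k$ points of $X$.

## C Proof of Lemma 1

Let $T$ be finite and nonempty, and let $y\in\mathcal Y$. By Definition 1, for every distribution $\nu$ on $T$ some $x\in T$ has $\nu(f_y-f_x)\le\gamma$. The minimax theorem gives a distribution $\lambda_y$ on $T$ with
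$$f_y(t)-f_{\lambda_y}(t)\le\gamma\qquad\text{for all }t\in T.\tag{1}$$

Now draw independent samples $T,T'$ of size $m$ from $Q$. Choose the $\lambda_y$ from $T$ by (1). Put $\phi(z)=(z-\gamma)_+$ and $h_{y,\lambda}=\phi(f_y-f_\lambda)$. Then $h_{y,\lambda_y}$ vanishes on $T$, so Jensen's inequality gives
$$\mathbb E\max_{y\in F}Qh_{y,\lambda_y}\le\mathbb E\sup_{y,\lambda}\frac1m\sum_{i=1}^m\big(h_{y,\lambda}(T_i')-h_{y,\lambda}(T_i)\big).$$
Here the supremum ranges over $y\in F$ and all distributions $\lambda$ on $T\cup T'$.

This index set is unchanged when $T_i$ and $T_i'$ are exchanged. We may therefore insert random signs and bound the right side by two Rademacher averages. Condition on $T,T'$ and remove $\phi$ by (F2). Each resulting supremum is linear in $\lambda$, so it is a maximum over at most $2mK\le K^2$ vectors in $[-1,1]^m$. By (F1), each average is at most $2\sqrt{(\log K)/m}$.

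Some realization of $T$ thus has $\max_yQh_{y,\lambda_y}\le4\sqrt{(\log K)/m}$. The inequality $z_+\le\gamma+\phi(z)$ finishes the proof. ∎

## D Proof of Lemma 2

The map $\xi$ is linear. Since $(r(a_i)-r(b_i))^2\le2r(a_i)^2+2r(b_i)^2$, every function $r$ satisfies
$$\mathbb Ee^{\theta\xi(r)}\le e^{\theta^2Q(r^2)/2}.\tag{2}$$
For $j\ge0$, put
$$K_j=2^{4^j},\qquad s_j=\min\{8^j,\ 2^j/\sqrt\gamma\},$$
with $s_j=8^j$ when $\gamma=0$. Then $K_j\ge2K_{j-1}$ and $s_j\ge2s_{j-1}$. Define
$$\psi_j=\max_{\emptyset\ne F\subseteq A,\ |F|\le K_j}\ \mathbb E\max_{y\in F}\big[\xi(f_y)-s_jg(y)\big].$$
As $g\ge0$ on $A$, (2) and (F1) give $\psi_0\le2$.

**One reduction.** Fix $j\ge1$ and $F\subseteq A$ with $|F|\le K_j$. Lemma 1 with $m=K_{j-1}$ gives $T\subseteq A$ and residuals $r_y=f_y-f_{\lambda_y}$ such that
$$Q(r_y)_+\le\beta_j:=\gamma+4\cdot2^jK_{j-1}^{-1/2}.$$
Extend $g$ linearly to mixtures. Then $Qr_y=g(\lambda_y)-g(y)$ and $g(\lambda_y)\ge0$. Since $|r_y|\le1$,
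$$g(\lambda_y)-g(y)\le\beta_j,\qquad Q(r_y^2)\le Q|r_y|=2Q(r_y)_+-Qr_y\le2\beta_j+g(y).\tag{3}$$
We decompose
$$\xi(f_y)-s_jg(y)=\Big[\xi(f_{\lambda_y})-\tfrac{s_j}2g(\lambda_y)\Big]+\tfrac{s_j}2\big[g(\lambda_y)-g(y)\big]+\Big[\xi(r_y)-\tfrac{s_j}2g(y)\Big].$$

The first term is at most $\max_{x\in T}[\xi(f_x)-s_{j-1}g(x)]$, whose expectation is at most $\psi_{j-1}$. The second term is at most $s_j\beta_j/2$. For the third, (2) and (3) give
$$\mathbb E\exp\Big(s_j\big[\xi(r_y)-\tfrac{s_j}2g(y)\big]\Big)\le e^{s_j^2\beta_j}.$$
By (F1), its maximum over $F$ has expectation at most $4^j/s_j+s_j\beta_j$.

Now use $4^j/s_j\le2^{-j}+2^j\sqrt\gamma$, $s_j\gamma\le2^j\sqrt\gamma$ and $s_j\le8^j$. We obtain
$$\psi_j\le\psi_{j-1}+2^{-j}+6\cdot16^jK_{j-1}^{-1/2}+\tfrac52\,2^j\sqrt\gamma .$$

**Summation.** The series $\sum_j16^jK_{j-1}^{-1/2}$ converges, so $\psi_J\le C+5\cdot2^J\sqrt\gamma$ for every $J$. Let $J$ be the least index with $K_J\ge2n$. Then $|A|\le K_J$ and $4^J<4\log_2(2n)\le12\log n$. The choice $s=s_J$ has all the stated properties. ∎

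## E Proof of Lemma 3

Take $s$ from Lemma 2 and put $\rho=3s/\sqrt n$. There is an absolute $n_0\ge2$ with $\rho\le1$ for all $n\ge n_0$. For smaller $n$ the lemma is trivial once $C\ge\sqrt{n_0}$, so assume $n\ge n_0$.

Fix a comparator $x\in\mathcal Y$, and let $S'$ be an independent copy of $S$. Define
$$V_x=\max_{y\in S}\big[P(f_x-f_y)-(1+\rho)\,\mathrm{gap}_{P_S}(y)\big].$$
Let $W$ be the same expression with $P(f_x-f_y)$ replaced by $P_{S'}(f_x-f_y)$. Then $V_x\le\mathbb E[W\mid S]$.

**Symmetrization.** Generate $(S,S')$ by drawing i.i.d. points $a_i,b_i$ from $P$. Assign $a_i$ to $S$ and $b_i$ to $S'$ if $\sigma_i=1$, and the reverse otherwise. Conditionally on the points,
$$P_S=Q+\xi/\sqrt n,\qquad P_{S'}=P_S-2\xi/\sqrt n .$$
Choose $z\in A$ with $g(z)=0$, independently of the signs. For $y\in S$,
$$P_{S'}(f_x-f_y)\le\mathrm{gap}_{P_S}(y)+\frac{2\,\xi(f_y-f_x)}{\sqrt n},$$
$$\mathrm{gap}_{P_S}(y)\ge P_S(f_z-f_y)=g(y)-\frac{\xi(f_y-f_z)}{\sqrt n}.$$
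Since $\rho\sqrt n=3s\ge(2+\rho)s$ and $g\ge0$ on $A$, these inequalities imply
$$\sqrt n\,W\le H:=(2+\rho)\max_{y\in A}\big[\xi(f_y)-s\,g(y)\big]-2\xi(f_x)-\rho\,\xi(f_z).$$

**Concentration.** The last two terms have mean zero. Lemma 2 therefore gives $\mathbb E_\sigma H\le B:=3C_1(1+\sqrt{\gamma\log n})$. Flipping one sign changes each $\xi(f_y)$ by at most $1/\sqrt n$, and hence changes $H$ by at most $6/\sqrt n$. By Jensen's inequality and (F3), for $\theta>0$,
$$\mathbb Ee^{\theta\sqrt n\,V_x}\le e^{\theta B+9\theta^2/2}.$$

Let $x$ run through a sequence along which $Pf_x$ increases to its supremum. By monotone convergence, the same bound holds for
$$V=\max_{y\in S}\big[\mathrm{gap}_P(y)-(1+\rho)\,\mathrm{gap}_{P_S}(y)\big].$$
Chernoff's bound gives $\sqrt n\,V\le B+\sqrt{18\log(1/\delta)}$ with probability at least $1-\delta$.

Finally, $(1+\rho)t\le\gamma+\rho\gamma+2(t-\gamma)_+$ for all $t\ge0$, and $\rho\gamma\le3\sqrt{12\gamma(\log n)/n}$. The lemma follows. ∎

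## F Proofs of Corollary 1 and Theorem 2

**A two-point bound.** Let $a,b$ be as in Corollary 1, and let $P_p$ put mass $p$ on $a$ and $1-p$ on $b$. Then $P_p(f_a-f_b)=w(p-p_0)$ for some $w>0$ and $p_0\in(0,1)$.

Put $v=p_0(1-p_0)$ and $t=v/(4\sqrt n)$. The laws of $S$ under $p=p_0\pm t$ have relative entropy at most $4nt^2/(3v/4)\le1/12$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of these two distributions, the decoder therefore returns the worse of $a,b$ with probability at least $1/4$. For that distribution,
$$\mathbb E\,\mathrm{gap}(\hat y)\ge\min\{\mathrm{gap}(a),\mathrm{gap}(b)\}+\frac{wv}{16\sqrt n}.\tag{4}$$
Together with Theorem 1, this proves Corollary 1.

**Theorem 2 when $\gamma\log n\le1$.** Take $\mathcal Y=\{a,b,a^+,b^+\}$. For $y,y'\in\{a,b\}$, set
$$u(y,y')=(1-\gamma)\,\mathbb I(y=y'),\qquad u(y^+,y')=u(y,y')+\gamma.$$
All utilities against the references $a^+,b^+$ are zero.

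If $P(\{a,b\})>0$, the more probable of $a,b$ has regret $\gamma P(\{a,b\})$. Otherwise all regrets vanish. The point mass at $a$ then shows that the defect is exactly $\gamma$. Here $w=2(1-\gamma)\ge1$ and $v=1/4$, so (4) gives $R_n(u)\ge\gamma+1/(64\sqrt n)$. This suffices because $\varepsilon(n)\le\sqrt{2/n}$.

**Theorem 2 when $\gamma\log n>1$.** Take $\mathcal Y=\{*\}\cup\{b_1,\dots,b_n\}\cup\{0,1\}^n$. Define the loss $\ell=1-u$ by
$$\ell(*,\cdot)=0,\qquad \ell(b_k,z)=z_k\quad\text{for }z\in\{0,1\}^n,$$
and let every other loss equal $\gamma$. Regret then equals expected loss.

A support containing $*$ has a point of regret $0$. Any other support either contains a vector $z$ or consists only of outputs $b_k$, and in both cases has a point of regret $\gamma$. A point mass at a vector shows that the defect is exactly $\gamma$.

Put $\Delta=\frac18\sqrt{\gamma(\log n)/n}$ and $q=\gamma+\Delta$. Let $P$ give half its mass uniformly to the $b_k$, and half to a vector with i.i.d. Bernoulli$(q)$ coordinates. Each vector has regret $\gamma$, and each $b_k$ has regret $\gamma+\Delta/2$.

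Suppose the sample contains $m$ vectors, of which $N_k$ have $z_k=1$. Each vector has empirical loss $\gamma$, while $b_k$ has empirical loss $\gamma+(N_k-\gamma m)/n$. If some sampled $b_k$ has $N_k<\gamma m$, the decoder must return one of $b_1,\dots,b_n$.

The expected number of distinct sampled $b_k$ is at least $(1-e^{-1/2})n$. By (F3), with probability tending to one, this number and $m$ are both at least $n/4$. Condition on such values of $m$ and of the sampled $b_k$. The $N_k$ are then independent $\mathrm{Bin}(m,q)$ variables.

Put $l=\lceil\gamma m\rceil-1$. For all large $n$, uniformly over $1/\log n<\gamma\le1/2$,
$$1\le l\le m-1,\qquad 0<q-l/m\le2\Delta,\qquad q(1-q)\ge\gamma/4.$$
Hence $m\,\mathrm{kl}(l/m,q)\le16n\Delta^2/\gamma=\frac14\log n$. By (F4), $\Pr(N_k<\gamma m)\ge n^{-3/4}/\sqrt2$.

The probability that no sampled $b_k$ has this property is at most $\exp(-n^{1/4}/(4\sqrt2))$. For $n\ge n_1$, the decoder thus returns some $b_k$ with probability at least $1/2$, and $R_n(u)\ge\gamma+\Delta/4$. This suffices because $\varepsilon(n)\le\sqrt{2\gamma(\log n)/n}$. ∎

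## G Proof of Theorem 3

For a nonempty finite set $Z$, let $\pi(Z)$ be the point of $\operatorname{aff}Z$ nearest the origin. Call a finite set $X$ *centered* if
$$\pi(Z)\in\operatorname{conv}Z\qquad\text{for every nonempty }Z\subseteq X.$$
Subsets of centered sets are centered.

**Step 1: finite sets of embeddings are centered.** Let $Z$ be a finite set of embeddings, and let $\mu$ be the point of $\operatorname{conv}Z$ nearest the origin. Then $\langle z,\mu\rangle\ge\|\mu\|^2$ for all $z\in Z$, with equality on the support of any distribution on $Z$ with mean $\mu$. The maximum principle for that distribution gives $\langle z,\mu\rangle\le\|\mu\|^2$ for all $z\in Z$. Thus $\mu$ is orthogonal to all differences of points of $Z$, and $\mu=\pi(Z)$.

It remains to prove that a centered set $X$ of affine dimension $k$ has $|X|\le2k+1$.

**Step 2: a sign rule.** *Let $I\subseteq Z\subseteq X$ and $a=\pi(Z)$. Suppose that the vectors $y-a$, $y\in I$, satisfy exactly one linear relation up to scale, and that its coefficients have nonzero sum. Then no two coefficients have opposite signs.*

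Indeed, $I$ is affinely independent and $a\in\operatorname{aff}I\subseteq\operatorname{aff}Z$. So $a=\pi(I)\in\operatorname{conv}I$. The normalized coefficients are the barycentric coordinates of $a$, and are therefore nonnegative.

**Step 3: splitting at a point.** For $a\in X$, let $X_a$ consist of the points of $X$ in the smallest face of $\operatorname{conv}X$ containing $a$. Put
$$L=\operatorname{span}(X_a-a),\qquad L'=\operatorname{span}\big((X\setminus X_a)-a\big).$$
Since $a$ lies in the relative interior of that face, $X_a-a$ positively spans $L$. We claim that $L\cap L'=\{0\}$.

Suppose not. Choose a minimal $R\subseteq X\setminus X_a$ such that $\operatorname{span}(R-a)$ meets $L$ nontrivially. By minimality, $R-a$ is linearly independent, and the intersection is spanned by a single vector
$$v=\sum_{y\in R}z_y(y-a)\ne0,\qquad\text{with every }z_y\ne0 .$$
Let $Z=X_a\cup R$. We first show that $\pi(Z)=a$.

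Fix $y\in R$ and put $M_y=\operatorname{span}((R\setminus\{y\})-a)$. Then $\operatorname{aff}Z=a+(L\oplus M_y)$, so we can write $\pi(Z)-a=p+q$ with $p\in L$ and $q\in M_y$. By Carathéodory's theorem, there is $B\subseteq X_a$ such that $B-a$ is a basis of $L$ whose cone contains $-p$.

The set $\{a\}\cup B\cup(R\setminus\{y\})$ is an affine basis of $\operatorname{aff}Z$. As $X$ is centered, its convex hull contains $\pi(Z)$. Hence the cone of $B-a$ also contains $p$, which forces $p=0$. Thus $\pi(Z)-a\in\bigcap_{y\in R}M_y=\{0\}$.

Next, write
$$-v=\sum_{b\in I}t_b(b-a),\qquad v=\sum_{b\in I'}t_b'(b-a),$$
with positive coefficients, $I,I'\subseteq X_a$, and each of $I-a$ and $I'-a$ linearly independent. At least one of $\sum z_y+\sum t_b$ and $-\sum z_y+\sum t'_b$ is positive. Replacing $v$ by $-v$ if necessary, assume that the first is.

The relation
$$\sum_{y\in R}z_y(y-a)+\sum_{b\in I}t_b(b-a)=0$$
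is the only one on $(R\cup I)-a$, up to scale. Step 2 shows that every $z_y$ is positive. So $a$ is a convex combination giving positive weight to every point of $R$. This forces $R\subseteq X_a$, a contradiction. The claim follows.

**Step 4: induction on $k$.** The case $k=0$ is immediate, so let $k\ge1$. We may assume that $o=\pi(X)$ belongs to $X$. Adding $o$ preserves the affine hull, and it preserves centeredness because $\pi(Z\cup\{o\})=o$ for every $Z\subseteq X$.

Suppose that some $a\in X$ has $\{a\}\ne X_a\ne X$. By Step 3, the sets $X_a$ and $(X\setminus X_a)\cup\{a\}$ have affine dimensions $k_1,k_2\ge1$ with $k_1+k_2=k$. Induction gives
$$|X|\le(2k_1+1)+(2k_2+1)-1=2k+1.$$

Otherwise, every point of $X$ is a vertex or a relative interior point of $\operatorname{conv}X$. If $o$ is a vertex, then $o\notin\operatorname{aff}(X\setminus\{o\})$, since otherwise centeredness would place $o$ in $\operatorname{conv}(X\setminus\{o\})$. Induction then gives $|X|\le2k$.

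Finally, suppose that $o$ is a relative interior point. Consider any representation
$$x-o=\sum_{y\in I}t_y(y-o),\qquad t_y>0,\tag{5}$$
where $x\in X\setminus\{o\}$, $I\subseteq X\setminus\{o,x\}$, and $I-o$ is linearly independent. The resulting relation has mixed signs, so Step 2 forces $\sum t_y=1$.

No $x\in X\setminus\{o\}$ is a relative interior point. If it were, extending the ray from $o$ through $x$ to a facet would give (5) with $\sum t_y<1$. All points other than $o$ are therefore vertices.

By (F5), some $Y\subseteq X\setminus\{o\}$ with $|Y|\le2k$ is such that $Y-o$ positively spans $\operatorname{aff}X-o$. Any further point $x\in X\setminus(Y\cup\{o\})$ would have a representation (5) with $I\subseteq Y$. It would then lie in $\operatorname{conv}I$, which is impossible for a vertex. Hence $X=Y\cup\{o\}$ and $|X|\le2k+1$.

**Step 5: attainment.** Use the embeddings $(1,x)/\sqrt2$ for $x\in\{0,\pm e_1,\dots,\pm e_k\}$. The utility is $(1+\langle x,x'\rangle)/2\in[0,1]$, and the affine dimension is $k$. Let $\mu$ be the mean of $x$ under $P$.

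If $\mu=0$, all outputs are optimal. Otherwise, choose $i$ maximizing $|\mu_i|$. The output $\operatorname{sign}(\mu_i)e_i$ is optimal, and it has positive probability because no other point gives coordinate $i$ that sign. Thus $\gamma=0$ with $2k+1$ distinct embeddings. ∎
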